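\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\sk}{\operatorname{skew}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of Local Linear Convergence\\ for the Landing Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The landing algorithm minimizes a smooth function under orthogonality
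constraints without computing retractions. Sun, Chen, Garcia and Shahrampour
gave a linear rate for its merit function under a local Riemannian
Polyak--\L{}ojasiewicz (P\L) condition. Their argument passes through a
quadratic growth theorem. This paper gives an elementary, self-contained proof
of their result, with the same rate, step sizes and initial region, and with no
use of quadratic growth. At the first iterate where gradient domination fails,
one telescoping sum places the projection of that iterate inside the region
where the P\L{} condition holds, and this contradicts the failure.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Principal component analysis, dictionary learning and the training of networks
with orthogonal layers all lead to problems of the form
\begin{equation}\label{eq:problem}
  \min_{x\in\R^{d\times r}} f(x)
  \quad\text{s.t.}\quad
  x\in\St(d,r)\triangleq\{x\in\R^{d\times r}\mid x^\top x=I_r\}.
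\end{equation}
Feasible methods return to the \emph{Stiefel manifold} $\St(d,r)$ after every
step, usually by a matrix factorization. The \emph{landing algorithm}
\cite{ablin2022,ablin2024} uses only matrix products, and its iterates become
feasible in the limit.

Sun, Chen, Garcia and Shahrampour \cite[Theorem 3.6]{sun2024local} obtained a
linear rate for this algorithm when $f$ satisfies a P\L{} inequality on the
manifold, near a set $\cS$ of local minimizers. The rate is immediate once the
squared landing field dominates the merit function at every iterate. The
difficulty is that the assumption covers only feasible points near $\cS$,
whereas the iterates are infeasible and might drift away. The proof in
\cite{sun2024local} imports a domination lemma from \cite{sun2024dec}, turns it
into a Euclidean P\L{} inequality, deduces quadratic growth from
\cite[Proposition 2.2]{rebjock}, and uses that growth to confine the iterates by
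induction.

We replace the last three steps by one telescoping sum, and we prove the first
directly. The paper is arranged as follows.
\begin{enumerate}
\item Section \ref{sec:formulation} recalls the algorithm and its safety region.
\item Section \ref{sec:analysis} states the assumptions and proves the theorem
of \cite{sun2024local} from one lemma on the polar decomposition. Two standard
facts about a landing step, neither involving the P\L{} condition, are verified
in the Appendix, so that no research result is used without proof.
\item Section \ref{sec:discussion}, which the proof does not need, treats
convergence of the iterates. It also shows that quadratic growth can fail on
the prescribed neighborhood, which is a second reason to avoid it.
\end{enumerate}

\subsection{Related Literature}

\subsubsection{Landing Methods}
Ablin and Peyr\'e \cite{ablin2022} introduced the algorithm for square matrices
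and gave a local rate in that case. Ablin, Vary, Gao and Absil \cite{ablin2024}
analyzed it on the Stiefel manifold with a merit function from \cite{gao2019};
Propositions \ref{prop:safe} and \ref{prop:merit} below are theirs. Recent local
rates concern modified algorithms, with a Newton--Schulz correction
\cite{su2026}, second-order steps \cite{xiong2026}, or nonsmooth objectives
\cite{cui2026}. For the theorem considered here, the only earlier proof we know
is that of \cite{sun2024local}.

\subsubsection{\L{}ojasiewicz-Type Arguments}
Bounding the length of a descent path by the decrease of a root of the objective
is an idea of \L{}ojasiewicz. Discrete versions appear in
\cite{absil2005,attouch2013,oymak2019}, and inequality \eqref{eq:step} below is
an instance. \L{}ojasiewicz inequalities are transferred from the manifold to a
penalty function in \cite[Proposition 3.13]{xiao2021} and
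\cite[Theorem 3.17]{jiang2026}. The transfer that we need, Lemma
\ref{lem:proj}(b), is the pseudo gradient domination of \cite{sun2024dec}, with
its hypothesis placed on the projection of the point.

These tools do not immediately combine to give the theorem. The length bound
keeps the iterates within $2\delta$ of $\cS$, while the lemma of
\cite{sun2024dec} applies within $\delta$. Our contribution is to bound the
position of the projection instead. At a first failure of domination, the move
from the iterate to its projection is shorter than the unused remainder of the
telescoping sum, so it can be counted as a last step of the path.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Notations}
We write $\langle A,B\rangle=\operatorname{Tr}(AB^\top)$, and $\norm{\cdot}$ is
the Frobenius norm. For square $A$, let $\sym(A)=\frac12(A+A^\top)$ and
$\sk(A)=\frac12(A-A^\top)$. The set of matrices at distance at most $\delta$
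from a set $\cS$ is $\cD(\cS,\delta)$.

\subsection{Retraction-Free Algorithm}
For $x\in\R^{d\times r}$, put
\[
  \grad f(x)\triangleq\sk(\nabla f(x)x^\top)\,x,
  \qquad
  p(x)\triangleq\tfrac14\norm{x^\top x-I_r}^2,
\]
so that $\nabla p(x)=x(x^\top x-I_r)$. Given $\lambda>0$ and a step size
$\alpha>0$, the landing algorithm for \eqref{eq:problem} is
\begin{equation}\label{eq:landing}
  x_{k+1}=x_k-\alpha\Lambda(x_k),
  \qquad
  \Lambda(x)\triangleq\grad f(x)+\lambda\nabla p(x).
\end{equation}
If $A$ is skew and $E$ is symmetric, then
$\langle Ax,xE\rangle=\langle A,xEx^\top\rangle=0$. Hence
\begin{equation}\label{eq:pyth}
  \norm{\Lambda(x)}^2=\norm{\grad f(x)}^2+\lambda^2\norm{\nabla p(x)}^2 .
\end{equation}

\begin{definition}[Safety Region \cite{ablin2024}]
Fix $\epsilon\in(0,3/4)$ and let
$\St(d,r)^\epsilon\triangleq\{x\mid\norm{x^\top x-I_r}\le\epsilon\}$.
\end{definition}

The squared singular values of a point of this region lie in
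$[1-\epsilon,1+\epsilon]$. Short steps do not leave the region.

\begin{proposition}[Safety Step Size \cite{ablin2024}]\label{prop:safe}
If $x\in\St(d,r)^\epsilon$ and $\norm{\grad f(x)}\le G$, then
$x-t\Lambda(x)\in\St(d,r)^\epsilon$ whenever
\[
  0\le t\le\alpha_{safe}\triangleq
  \min\left\{\frac{\lambda\epsilon(1-\epsilon)}
  {G^2+\lambda^2(1+\epsilon)\epsilon^2},\
  \sqrt{\frac{\epsilon}{2G^2}},\ \frac1{2\lambda}\right\}.
\]
\end{proposition}

From now on $G$ is any bound on $\norm{\grad f}$ along the iterates, for example
its maximum over $\St(d,r)^\epsilon$.

\section{Theoretical Analysis}\label{sec:analysis}

We recall the assumptions and constants of \cite{sun2024local}, and then give
the proof.

\subsection{Technical Assumptions}

\begin{assumption}[Lipschitz Smoothness]\label{assump:smooth}
The function $f:\R^{d\times r}\to\R$ is of class $C^2$ and is $L$-smooth.
\end{assumption}

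Here $L$-smooth means that $\nabla f$ is $L$-Lipschitz. Only the resulting
quadratic upper bound is displayed in \cite{sun2024local}, but the results it
takes from \cite{ablin2024} use the term in this sense.

Let $\cS$ be the set of local minimizers of \eqref{eq:problem} with a given
value. As in \cite{sun2024local}, we subtract a constant from $f$ so that this
value is $0$.

\begin{assumption}[Local Riemannian P\L{} Condition]\label{assump:PL}
There are $\mu,\delta>0$ such that
\[
  |f(y)|\le\frac1{2\mu}\norm{\grad f(y)}^2
  \qquad\text{for all } y\in\St(d,r)\cap\cD(\cS,2\delta).
\]
\end{assumption}

\subsection{Merit Function}
Progress is measured by
\begin{equation}\label{eq:merit}
  \cL(x)\triangleq f(x)
  -\tfrac12\langle\sym(x^\top\nabla f(x)),\,x^\top x-I_r\rangle+\gamma p(x),
\end{equation}
where
\begin{equation}\label{eq:gamma}
  \gamma\ge\frac{2}{3-4\epsilon}
  \left(L(1-\epsilon)+3s+\hat L^2\frac{(1+\epsilon)^2}{\lambda(1-\epsilon)}\right).
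\end{equation}
Here $s=\max_x\norm{\sym(x^\top\nabla f(x))}$ and
$\hat L=\max\{L,\max_x\norm{\nabla f(x)}\}$, with $x$ ranging over
$\St(d,r)^\epsilon$.

\begin{proposition}[Descent Direction \cite{ablin2024}]\label{prop:merit}
Let $\rho\triangleq\min\{\frac12,\frac{\gamma}{4\lambda(1+\epsilon)}\}$. Under
Assumption \ref{assump:smooth}, every $x\in\St(d,r)^\epsilon$ satisfies
$\langle\nabla\cL(x),\Lambda(x)\rangle\ge\rho\norm{\Lambda(x)}^2$.
\end{proposition}

Following \cite{sun2024local}, let $L_\cL$ and $L_\Lambda$ be Lipschitz
constants of $\nabla\cL$ and $\Lambda$ on $\St(d,r)^\epsilon$, and let
$L'\triangleq\max\{\hat L,L_\Lambda,L_\cL\}$. The step size condition of the
theorem presupposes $L'<\infty$, which holds for instance if $f$ is $C^3$. The
constant $\mu'$ of \cite{sun2024local} can be written as
\begin{equation}\label{eq:mu}
  \frac1{\mu'}\triangleq
  \max\left\{\frac1\mu,\ \frac1{\ell^2}\Big(\frac{K^2}{\mu}+\frac{L'}2\Big)\right\},
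  \qquad \ell\triangleq\lambda(1-\epsilon),
  \qquad K\triangleq(3+2\epsilon)\hat L .
\end{equation}
For $z\in\St(d,r)$ we have
$\langle\Lambda(tz)-\Lambda(z),z\rangle=\lambda t(t+1)(t-1)\norm z^2$. Taking $t$
slightly above $1$ shows that $L_\Lambda\ge2\lambda$. Therefore
\begin{equation}\label{eq:muell}
  \mu'\le 2\ell^2/L'\le\ell .
\end{equation}

\subsection{Local Linear Convergence of Landing Algorithm}

The lemma compares a point of the safety region with its projection on the
manifold.

\begin{lemma}[Projection]\label{lem:proj}
Let Assumptions \ref{assump:smooth} and \ref{assump:PL} hold. Write
$x\in\St(d,r)^\epsilon$ as $x=yP$, with $P=(x^\top x)^{1/2}$ and $y\in\St(d,r)$.
Then
\begin{enumerate}
\item[(a)] $\mu'\norm{x-y}\le\norm{\Lambda(x)}$;
\item[(b)] if $y\in\cD(\cS,2\delta)$, then $\mu'\cL(x)\le\norm{\Lambda(x)}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $E=P-I_r$, $e=\norm E=\norm{x-y}$ and $a=\norm{\grad f(x)}$. Since
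$\nabla p(x)=y(P^2+P)E$ and $P^2+P\succeq(1-\epsilon)I_r$, identity
\eqref{eq:pyth} gives
\begin{equation}\label{eq:lower}
  \norm{\Lambda(x)}^2\ge a^2+\ell^2e^2 .
\end{equation}
Together with \eqref{eq:muell}, this proves (a).

The segment from $y$ to $x$ lies in $\St(d,r)^\epsilon$, because each singular
value moves monotonically away from $1$ along it. By \eqref{eq:merit},
$\cL(y)=f(y)$, and the derivative of $\cL$ at $y$ in the direction $x-y=yE$ is
$\langle\nabla f(y),yE\rangle-\langle\sym(y^\top\nabla f(y)),E\rangle=0$. Hence
$\cL(x)\le f(y)+\frac{L'}2e^2$.

Next, replace $x$ by $y$ in the three factors of $\sk(\nabla f(x)x^\top)x$, from
left to right. The three changes have norms at most $(1+\epsilon)Le$,
$\sqrt{1+\epsilon}\,\hat Le$ and $\hat Le$, so $\norm{\grad f(y)}\le a+Ke$. If
$y\in\cD(\cS,2\delta)$, then Assumption \ref{assump:PL} and \eqref{eq:mu} give
\[
  \cL(x)\le\frac{(a+Ke)^2}{2\mu}+\frac{L'}2e^2
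  \le\frac{a^2}\mu+\Big(\frac{K^2}\mu+\frac{L'}2\Big)e^2
  \le\frac{a^2+\ell^2e^2}{\mu'} .
\]
Now (b) follows from \eqref{eq:lower}.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.6]{sun2024local}}]\label{thm:main}
Let Assumptions \ref{assump:smooth} and \ref{assump:PL} hold. Suppose that
\[
  x_0\in\cD(\cS,\delta)\cap\St(d,r)^\epsilon,\qquad
  \cL(x_0)\le\frac{\mu'\rho^2\delta^2}{16},\qquad
  0<\alpha\le\min\Big\{\frac\rho{L'},\alpha_{safe}\Big\}.
\]
Then the iterates \eqref{eq:landing} satisfy
\begin{equation}\label{eq:rate}
  \cL(x_k)\le\Big(1-\frac{\alpha\rho\mu'}2\Big)^k\cL(x_0)
  \qquad\text{for all }k\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Write $\cL_k=\cL(x_k)$ and $\Lambda_k=\Lambda(x_k)$. By Proposition
\ref{prop:safe}, every segment $[x_k,x_{k+1}]$ lies in $\St(d,r)^\epsilon$.
Smoothness of $\cL$ and Proposition \ref{prop:merit} then give the usual descent
inequality
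\begin{equation}\label{eq:descent}
  \cL_k-\cL_{k+1}\ge\Big(\alpha\rho-\frac{\alpha^2L'}2\Big)\norm{\Lambda_k}^2
  \ge\frac{\alpha\rho}2\norm{\Lambda_k}^2 .
\end{equation}
The factor $1-\alpha\rho\mu'/2$ is positive, since
$\alpha\mu'\le\ell/(2\lambda)<1$. So it suffices to show that
$\norm{\Lambda_k}^2\ge\mu'\cL_k$ for every $k$.

Suppose that this fails for the first time at $k=n$. Then
$\cL_0\ge\dots\ge\cL_n>0$, and we may set $v_j=\sqrt{\cL_j/\mu'}>0$ for $j\le n$.
For $j<n$ we have $\norm{\Lambda_j}\ge\mu'v_j$, so \eqref{eq:descent} gives
\begin{equation}\label{eq:step}
  \norm{x_{j+1}-x_j}=\alpha\norm{\Lambda_j}
  \le\frac2\rho\cdot\frac{v_j^2-v_{j+1}^2}{v_j}
  \le\frac4\rho(v_j-v_{j+1}).
\end{equation}
At $n$ we have $\norm{\Lambda_n}<\mu'v_n$ instead. By Lemma \ref{lem:proj}(a),
the projection $y$ of $x_n$ therefore satisfies $\norm{y-x_n}<v_n$. Adding these
bounds and using $\rho\le\frac12$,
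\[
  \norm{y-x_0}\le\frac4\rho(v_0-v_n)+v_n\le\frac4\rho\,v_0\le\delta ,
\]
where the last inequality is the hypothesis on $\cL(x_0)$. Thus
$y\in\cD(\cS,2\delta)$, and Lemma \ref{lem:proj}(b) gives
$\norm{\Lambda_n}^2\ge\mu'\cL_n$. This contradicts the choice of $n$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Convergence of the Iterates}
Suppose that $\cL_k\ge0$ for all $k$. Then
$\norm{x_{j+1}-x_j}\le\frac4\rho(v_j-v_{j+1})$ for all $j$: this is
\eqref{eq:step} if $v_j>0$, and \eqref{eq:descent} forces $\Lambda_j=0$ if
$v_j=0$. The iterates therefore have a limit $x_\infty$, and
\[
  \norm{x_k-x_\infty}\le\frac4\rho\,v_k
  \le\delta\Big(1-\frac{\alpha\rho\mu'}2\Big)^{k/2}.
\]
Since $\Lambda(x_\infty)=0$, the limit is feasible and stationary by
\eqref{eq:lower}, and $f(x_\infty)=\cL(x_\infty)=0$.

If $\cS$ consists of global minimizers, the sign condition is automatic and
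$x_\infty\in\cS$. Indeed, $\Lambda$ vanishes at a minimizer of $\cL$ over the
compact set $\St(d,r)^\epsilon$, since otherwise a short landing step would
lower $\cL$ within that set. This minimizer is thus feasible, and $\cL=f\ge0$
there.

\subsection{Quadratic Growth on the Prescribed Neighborhood}
The earlier proof uses the bound
$\cL(x)\ge\frac{\mu'\rho^2}4\dist(\cS,x)^2$ on all of
$\cD(\cS,\delta)\cap\St(d,r)^\epsilon$ \cite[Lemma 3.5]{sun2024local}. The result
cited for it \cite[Proposition 2.2]{rebjock} gives growth on a possibly smaller
neighborhood. The following example shows that the difference matters.

The classical polynomial $\phi(\xi,\eta)=\xi^2+\eta^2(1-\xi)^3$
(cf.\ \cite{calvert1980}) has one critical point, a nondegenerate local minimum
at the origin, and $\phi(2,3)=-5$. By Sard's theorem, we can choose $R\ge20$ so
that the circle of radius $R$ about the origin meets $\{\phi=0\}$ transversally.
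Let $f$ be a smooth, compactly supported function on $\R^3$ with
$f(\xi,\eta,\zeta)=\phi(R\xi,R\eta)$ near the sphere $\St(3,1)$.

Off the equator, the only critical points of $f$ on the sphere are the two
poles, which are nondegenerate minima of value $0$. Along the equator, $f$
changes sign at each of its zeros. So $\cS$ consists of the poles. For
$\delta=\frac12$, the compact set $\St(3,1)\cap\cD(\cS,2\delta)$ misses the
equator, so Assumption \ref{assump:PL} holds for some $\mu>0$. However, a point
$x_0$ of the sphere with first coordinates $(2/R,3/R)$ lies in
$\cD(\cS,\delta)$ and has $\cL(x_0)=-5$.

Quadratic growth fails at this point, and the iterates started there have
$\cL(x_k)\le-5$ for all $k$. Thus the hypotheses of Theorem \ref{thm:main} do
not force $\cL(x_k)\to0$. The inequality \eqref{eq:rate} asserted in
\cite{sun2024local} nevertheless holds as stated, since our proof assumes
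nothing about the sign of $\cL$.

\section{Conclusion}
We proved the local linear rate of the landing algorithm, with its original
constants, from a projection estimate and one telescoping sum. Beyond the
descent inequality, the constraint enters the final argument only through Lemma
\ref{lem:proj}. It would be interesting to establish this lemma, with explicit
constants, for landing methods on other manifolds.

\appendix
\section{Proofs of Propositions \ref{prop:safe} and \ref{prop:merit}}

Both results come from \cite{ablin2024} and are quoted without proof in
\cite{sun2024local}. We verify them for completeness. Fix
$x\in\St(d,r)^\epsilon$ and write
\[
  g=\nabla f(x),\quad A=\sk(gx^\top),\quad \Delta=x^\top x-I_r,\quad
  u=Ax,\quad w=x\Delta .
\]
Then $\Lambda=\Lambda(x)=u+\lambda w$. As $A$ is skew,
\begin{equation}\label{eq:gram}
  x^\top\Lambda+\Lambda^\top x=2\lambda(\Delta+\Delta^2).
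\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:safe}]
By \eqref{eq:pyth}, $\norm\Lambda^2\le G^2+\lambda^2(1+\epsilon)\epsilon^2$, so
$t\norm\Lambda^2\le\lambda\epsilon(1-\epsilon)$. By \eqref{eq:gram},
\[
  (x-t\Lambda)^\top(x-t\Lambda)-I_r
  =(1-2t\lambda)\Delta-2t\lambda\Delta^2+t^2\Lambda^\top\Lambda .
\]
Since $2t\lambda\le1$, the norm of this matrix is at most
$(1-2t\lambda)\epsilon+2t\lambda\epsilon^2+t\lambda\epsilon(1-\epsilon)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:merit}]
Let $B=\sym(x^\top g)$ and let $H$ be the Hessian of $f$ at $x$. By
\eqref{eq:gram}, the derivatives of the three terms of \eqref{eq:merit} along
$\Lambda$ are
\[
  \norm A^2+\lambda\langle B,\Delta\rangle,\qquad
  -\tfrac12\langle g\Delta+H[w],\Lambda\rangle
  -\lambda\langle B,\Delta+\Delta^2\rangle,\qquad
  \gamma\lambda\norm w^2 .
\]
Since $\langle g\Delta,w\rangle=\langle B,\Delta^2\rangle$, their sum is
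\[
  \langle\nabla\cL(x),\Lambda\rangle
  =\norm A^2-\tfrac12\langle g\Delta+H[w],u\rangle
  +\lambda\Big(\gamma\norm w^2-\tfrac12\langle H[w],w\rangle
  -\tfrac32\langle B,\Delta^2\rangle\Big).
\]
We have $\norm A^2\ge\norm u^2/(1+\epsilon)$ and
$\norm\Delta^2\le\norm w^2/(1-\epsilon)$. Also $\norm g\le\hat L$,
$\norm B\le s$ and $\norm{H[w]}\le L\norm w$. Young's inequality gives
\[
  \tfrac12\langle g\Delta+H[w],u\rangle
  \le\frac{\hat L\norm u\norm w}{\sqrt{1-\epsilon}}
  \le\frac{1-\epsilon}{2(1+\epsilon)}\norm u^2
  +\frac{\hat L^2(1+\epsilon)}{2(1-\epsilon)^2}\norm w^2 .
\]
Hence
$\langle\nabla\cL(x),\Lambda\rangle\ge\frac12\norm u^2+\lambda(\gamma-c)\norm w^2$,
where, by \eqref{eq:gamma},
\[
  c=\frac1{2(1-\epsilon)}
  \Big(L(1-\epsilon)+3s+\hat L^2\frac{1+\epsilon}{\lambda(1-\epsilon)}\Big)
  \le\frac{3-4\epsilon}{4(1-\epsilon)}\,\gamma\le\frac34\gamma .
\]
Finally,
$\frac12\norm u^2+\frac{\gamma}{4\lambda}\norm{\lambda w}^2\ge\rho\norm\Lambda^2$
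by \eqref{eq:pyth}.
\end{proof}

\end{document}
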